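# A short proof of the error bound for clustered low rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Savas and Dhillon bounded the error of projecting a block partitioned matrix onto sketches of its diagonal blocks. Their bound holds in the spectral and Frobenius norms when each test matrix has full row rank in the leading right singular directions of its block. We prove it from first principles in a few lines. The residual projector annihilates the sketch, so the residual of a diagonal block has an explicit factorization with two block columns. The inequality that separates the clusters then also bounds each cluster. For Gaussian test matrices with oversampling at least two, we derive the expected error bounds from chi moments and Slepian's inequality, without the Wishart eigenvalue density. The spectral bound is obtained as published. The Frobenius bound is obtained after correcting a misprinted constant, and we show that the correction is necessary.

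**Keywords:** Low rank matrix approximation; clustering; stochastic algorithms; block matrices; Gaussian matrices.

## 1 Introduction

Large graphs are often studied through low rank approximations of their adjacency matrices. A single global approximation may ignore the smaller communities of a graph. Savas and Dhillon [13] therefore proposed to cluster the vertices, sketch each cluster separately, and project onto the resulting block diagonal basis. Their main theorem [13, Thm. 3.2] bounds the error in terms of the trailing singular values of the clusters, the test matrices, and the blocks between clusters.

The original proof has two parts. The first is a block norm inequality, derived from properties of positive semidefinite matrices. The second is the structural bound for a single sketch, imported from the literature [3, 10]. Shorter proofs of the structural bound have since been found, notably by Boutsidis, Drineas and Magdon-Ismail [2] and by Nakatsukasa [11]. They construct a comparison approximation or an oblique projector and then estimate its error.

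We make two contributions.

1. We prove the main theorem at full strength, under its original rank assumption, without any such construction. The second part of the proof becomes the $1\times2$ case of the first. The whole argument is Section 3.1, and it cites nothing.
2. We prove the expected error bounds [13, Thm. 3.3] for Gaussian test matrices with oversampling $p\ge2$. The usual proof needs the eigenvalue density of a Wishart matrix. We obtain the same constant from one moment computation. In the Frobenius bound, the denominator $p+1$ printed in [13] must be replaced by $p-1$.

Section 2 fixes the notation. Section 3 contains the proofs and compares them with earlier ones. Section 4 gives an example that rules out the denominator $p+1$, and Section 5 concludes.

## 2 Preliminaries: block partitions and stochastic algorithms

**2.1 Block partitions.** A clustering into $c$ sets of sizes $m_1,\dots,m_c$ partitions a real $m\times m$ matrix as

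$$
A=\begin{bmatrix}A_{11}&\cdots&A_{1c}\\ \vdots&\ddots&\vdots\\ A_{c1}&\cdots&A_{cc}\end{bmatrix},\qquad A_{ij}\in\mathbb R^{m_i\times m_j}. \tag{2.1}
$$

Both the matrix and the partition are arbitrary. We write $\|\cdot\|_*$ for either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$, and $\|x\|$ for the Euclidean norm of a vector. Both matrix norms are orthogonally invariant and satisfy $\|BM\|_*\le\|B\|_2\|M\|_*$. The orthogonal projector onto the range of $Y$ is $P_Y$.

**2.2 Stochastic algorithms.** For each cluster, fix a target rank $1\le k_i\le m_i$ and an oversampling parameter $p_i\ge0$. Split the full singular value decomposition (SVD) of $A_{ii}$ after its $k_i$ largest singular values:

$$
A_{ii}=\begin{bmatrix}U_1^{(i)}&U_2^{(i)}\end{bmatrix}
\begin{bmatrix}\Sigma_1^{(i)}&0\\0&\Sigma_2^{(i)}\end{bmatrix}(V^{(i)})^{\mathsf T},
\qquad V^{(i)}=\begin{bmatrix}V_1^{(i)}&V_2^{(i)}\end{bmatrix}. \tag{2.2}
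$$

Given test matrices $\Omega^{(i)}\in\mathbb R^{m_i\times(k_i+p_i)}$, set

$$
Y^{(i)}=A_{ii}\Omega^{(i)},\qquad
\Omega_1^{(i)}=(V_1^{(i)})^{\mathsf T}\Omega^{(i)},\qquad
\Omega_2^{(i)}=(V_2^{(i)})^{\mathsf T}\Omega^{(i)}, \tag{2.3}
$$

and $Y=\operatorname{diag}(Y^{(1)},\dots,Y^{(c)})$. The error to be bounded is $(I-P_Y)A$. The range of $Y$ is the orthogonal sum of the ranges of its blocks, so $P_Y=\operatorname{diag}(P_{Y^{(1)}},\dots,P_{Y^{(c)}})$.

A *standard Gaussian* matrix or vector has independent $N(0,1)$ entries. The length of a standard Gaussian vector in $\mathbb R^d$ is denoted by $\chi_d$. Its moments are

$$
\mathbb E\chi_d^r=2^{r/2}\,\frac{\Gamma((d+r)/2)}{\Gamma(d/2)},\qquad r>-d. \tag{2.4}
$$

We quote one result. It is used only for the expected spectral error.

**THEOREM 2.1.** (Slepian's inequality [15, Thm. 7.2.1]) *Let $(X_t)$ and $(Z_t)$ be centered Gaussian processes with continuous paths on a compact metric space. Suppose that $\mathbb EX_sX_t\ge\mathbb EZ_sZ_t$ for all $s,t$, with equality when $s=t$. Then $\mathbb E\max_tX_t\le\mathbb E\max_tZ_t$.*

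## 3 Contributions

**3.1 The clustered error bound.** We apply the following classical inequality (see [1]) twice: once to the clusters, and once to the leading and trailing singular directions within a cluster.

**LEMMA 3.1.** *For any partition of a matrix $M$ into blocks $M_{ab}$,*

$$
\|M\|_*^2\le\sum_{a,b}\|M_{ab}\|_*^2,
$$

*with equality in the Frobenius norm.*

*Proof.* The Frobenius case is the definition of that norm. For conformally partitioned unit vectors $x,y$ we have $\sum_{a,b}\|x_a\|^2\|y_b\|^2=1$, so Cauchy–Schwarz gives

$$
x^{\mathsf T}My\le\sum_{a,b}\|M_{ab}\|_2\,\|x_a\|\,\|y_b\|\le\Big(\sum_{a,b}\|M_{ab}\|_2^2\Big)^{1/2}.\qquad\blacksquare
$$

The next statement contains Theorems 3.1 and 3.2 of [13].

**THEOREM 3.2.** (CLUSTERED ERROR BOUND) *With the notation (2.1)–(2.3), assume that each $\Omega_1^{(i)}$ has rank $k_i$. Then*

$$
\begin{aligned}
\|(I-P_Y)A\|_*^2&\le\sum_{i,j=1}^c\|(I-P_{Y^{(i)}})A_{ij}\|_*^2\\
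&\le\sum_{i=1}^c\Big(\|\Sigma_2^{(i)}\Omega_2^{(i)}(\Omega_1^{(i)})^\dagger\|_*^2+\|\Sigma_2^{(i)}\|_*^2\Big)+\sum_{i\ne j}\|A_{ij}\|_*^2 .
\end{aligned} \tag{3.1}
$$

*The first inequality holds for arbitrary matrices $Y^{(i)}$ with $m_i$ rows, and it is an equality in the Frobenius norm.*

*Proof.* Put $R_i=I-P_{Y^{(i)}}$. The blocks of $(I-P_Y)A$ are $R_iA_{ij}$, so the first inequality is Lemma 3.1. For $i\ne j$, use $\|R_iA_{ij}\|_*\le\|A_{ij}\|_*$.

For a diagonal block, suppress the index $i$ on $R$ and on the matrices in (2.2) and (2.3). Since $R$ annihilates the sketch,

$$
0=RA_{ii}\Omega=RU_1\Sigma_1\Omega_1+RU_2\Sigma_2\Omega_2 .
$$

Multiply on the right by $\Omega_1^\dagger$ and use $\Omega_1\Omega_1^\dagger=I$. This gives $RU_1\Sigma_1=-RU_2\Sigma_2\Omega_2\Omega_1^\dagger$, and hence

$$
RA_{ii}V=\begin{bmatrix}RU_1\Sigma_1&RU_2\Sigma_2\end{bmatrix}
=RU_2\begin{bmatrix}-\Sigma_2\Omega_2\Omega_1^\dagger&\ \Sigma_2\end{bmatrix}. \tag{3.2}
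$$

As $V$ is orthogonal and $\|RU_2\|_2\le1$, Lemma 3.1 gives $\|RA_{ii}\|_*^2\le\|\Sigma_2\Omega_2\Omega_1^\dagger\|_*^2+\|\Sigma_2\|_*^2$. $\blacksquare$

This completes the proof of the main theorem.

**3.2 Expected error for Gaussian test matrices.** To take expectations in (3.1), we need two Gaussian estimates. Their bounds are known [10, Props. 10.1 and 10.2], and the simplification lies in the proof of the first. That proof tests the pseudoinverse on an independent Gaussian vector, an idea of Sankar, Spielman and Teng [12] that Bürgisser and Cucker [4] applied to rectangular matrices.

**LEMMA 3.3.** *Let $G$ be a $k\times(k+p)$ standard Gaussian matrix with $k\ge1$ and $p\ge2$. Then*

$$
\mathbb E\|G^\dagger\|_F^2=\frac{k}{p-1},\qquad
\mathbb E\|G^\dagger\|_2\le\big(\mathbb E\|G^\dagger\|_2^p\big)^{1/p}\le\frac{\mathsf e\sqrt{k+p}}{p}.
$$

*Proof.* Almost surely $G$ has rank $k$. The vector $G^\dagger e_1$ lies in the row space of $G$, has inner product one with the first row, and is orthogonal to the other rows. It therefore equals $w/\|w\|^2$, where $w$ is the component of the first row orthogonal to the others. Conditionally on those rows, $w$ is standard Gaussian in dimension $p+1$. By rotational invariance, for each fixed $x\in\mathbb R^k$,

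$$
\|G^\dagger x\|\ \text{ has the distribution of }\ \|x\|/\chi_{p+1}. \tag{3.3}
$$

Summing over the columns and using (2.4) gives $\mathbb E\|G^\dagger\|_F^2=k\,\mathbb E\chi_{p+1}^{-2}=k/(p-1)$.

Next let $h\in\mathbb R^k$ be standard Gaussian and independent of $G$. If $v$ is a leading unit right singular vector of $G^\dagger$, then

$$
\|G^\dagger\|_2\,|v^{\mathsf T}h|\le\|G^\dagger h\|.
$$

Take $p$th moments, conditioning on $G$ on the left and on $h$ on the right. With $\mu_p=\mathbb E\chi_1^p$, formula (2.4) shows that $\mathbb E\chi_{p+1}^{-p}=1/\mu_p$. Thus (3.3) yields

$$
\mu_p\,\mathbb E\|G^\dagger\|_2^p\le\mathbb E\chi_k^p\;\mathbb E\chi_{p+1}^{-p}=\mathbb E\chi_k^p/\mu_p . \tag{3.4}
$$

It remains to check that $\mathbb E\chi_k^p\le(k+p)^{p/2}$ and $\mu_p\ge(p/\mathsf e)^{p/2}$. The first follows from Jensen's inequality and (2.4):

$$
(\mathbb E\chi_k^p)^{1+2/p}\le\mathbb E\chi_k^{p+2}=(k+p)\,\mathbb E\chi_k^p .
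$$

The second holds for $\mu_1=\sqrt{2/\pi}$ and $\mu_2=1$. It passes from $p$ to $p+2$ because the logarithm is concave:

$$
\log\frac{\mu_{p+2}}{\mu_p}=\log(p+1)\ge\frac12\int_p^{p+2}\log t\,dt
=\Big[\frac t2\log\frac t{\mathsf e}\Big]_{t=p}^{t=p+2}.
$$

Substitution in (3.4) bounds the $p$th moment, and Jensen's inequality bounds the mean. $\blacksquare$

The second estimate is the Chevet–Gordon inequality [8]. We include its standard proof for completeness.

**LEMMA 3.4.** *Let $S,T$ be fixed matrices and let $G$ be standard Gaussian of compatible size. Then*

$$
\mathbb E\|SGT\|_F^2=\|S\|_F^2\|T\|_F^2,\qquad
\mathbb E\|SGT\|_2\le\|S\|_2\|T\|_F+\|S\|_F\|T\|_2 .
$$

*Proof.* The identity follows entrywise from $\mathbb E(u^{\mathsf T}Gv)^2=\|u\|^2\|v\|^2$. For the inequality, let $u=S^{\mathsf T}x$ and $v=Ty$ with $x,y$ ranging over unit vectors, and set

$$
X_{u,v}=u^{\mathsf T}Gv+\gamma\|u\|\|v\|,\qquad Z_{u,v}=\|v\|\,g^{\mathsf T}u+\|u\|\,h^{\mathsf T}v .
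$$

Here the scalar $\gamma$ and the vectors $g,h$ are standard Gaussian, independent of each other and of $G$. Then

$$
\mathbb EX_{u,v}X_{u',v'}-\mathbb EZ_{u,v}Z_{u',v'}
=\big(\|u\|\|u'\|-u^{\mathsf T}u'\big)\big(\|v\|\|v'\|-v^{\mathsf T}v'\big)\ge0,
$$

with equality when $(u,v)=(u',v')$. Averaging over $\gamma$ gives $\mathbb E\|SGT\|_2\le\mathbb E\max X$. By Theorem 2.1,

$$
\mathbb E\max X\le\mathbb E\max Z\le\|T\|_2\,\mathbb E\|Sg\|+\|S\|_2\,\mathbb E\|T^{\mathsf T}h\|.
$$

Finally, $\mathbb E\|Sg\|\le\|S\|_F$ and $\mathbb E\|T^{\mathsf T}h\|\le\|T\|_F$. $\blacksquare$

**THEOREM 3.5.** *With the notation (2.1)–(2.3), let each $\Omega^{(i)}$ be standard Gaussian with $p_i\ge2$. Then*

$$
\mathbb E\|(I-P_Y)A\|_F\le\Big(\sum_i\Big(1+\frac{k_i}{p_i-1}\Big)\|\Sigma_2^{(i)}\|_F^2+\sum_{i\ne j}\|A_{ij}\|_F^2\Big)^{1/2},
$$

$$
\mathbb E\|(I-P_Y)A\|_2\le\sum_{i\ne j}\|A_{ij}\|_2+\sum_i\Big(\Big(1+\sqrt{\frac{k_i}{p_i-1}}\Big)\|\Sigma_2^{(i)}\|_2+\frac{\mathsf e\sqrt{k_i+p_i}}{p_i}\|\Sigma_2^{(i)}\|_F\Big).
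$$

*Proof.* Fix a cluster and suppress its index. Since $V$ is orthogonal, $\Omega_1$ and $\Omega_2$ are independent standard Gaussian matrices. In particular, $\Omega_1$ has rank $k$ almost surely. Apply Lemma 3.4 conditionally on $\Omega_1$, and then Lemma 3.3, to obtain

$$
\mathbb E\|\Sigma_2\Omega_2\Omega_1^\dagger\|_F^2=\frac{k}{p-1}\|\Sigma_2\|_F^2,\qquad
\mathbb E\|\Sigma_2\Omega_2\Omega_1^\dagger\|_2\le\sqrt{\frac{k}{p-1}}\,\|\Sigma_2\|_2+\frac{\mathsf e\sqrt{k+p}}{p}\|\Sigma_2\|_F .
$$

For the Frobenius bound, take expectations in (3.1) and use Jensen's inequality. For the spectral bound, first take square roots in (3.1), using $(\sum a_\ell^2)^{1/2}\le\sum a_\ell$ for $a_\ell\ge0$, and then take expectations. $\blacksquare$

**3.3 Comparisons and an extension.** The shortest earlier route to Theorem 3.2 that we know combines a block inequality with [2, Lem. 3.1]. Like ours, it uses the block inequality, the contractivity of $R$, and the relation $\Omega_1\Omega_1^\dagger=I$. For each diagonal block it also takes three further steps:

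1. It introduces the comparison approximation $A_{ii}\Omega\Omega_1^\dagger V_1^{\mathsf T}$.
2. It uses the fact that orthogonal projection does at least as well, in both norms.
3. It checks that the two terms in the comparison error have orthogonal row spaces, so that a matrix Pythagorean inequality applies.

Our proof needs none of these steps. It keeps $R$ in place and solves $RA_{ii}\Omega=0$ for the leading part of the residual. The two error terms then appear side by side in (3.2), where Lemma 3.1 already applies. The underlying cancellation is the same as in [2], so the gain here is one of economy in an argument that was already short.

For Theorem 3.5 the saving is larger. The proof in [10] takes the Frobenius estimate of Lemma 3.3 from the mean of an inverse Wishart matrix. It obtains the spectral estimate by integrating a tail bound of Chen and Dongarra [5], which rests on the Wishart eigenvalue density. Here both estimates come from (3.3), with the same constants.

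The proof of Theorem 3.2 also covers the power scheme $Y^{(i)}=(A_{ii}A_{ii}^{\mathsf T})^qA_{ii}\Omega^{(i)}$, provided each $\Sigma_1^{(i)}$ is invertible. Annihilating this sketch gives

$$
RU_1\Sigma_1=-RU_2\Sigma_2^{2q+1}\Omega_2\Omega_1^\dagger\Sigma_1^{-2q}.
$$

Hence (3.1) holds with this $Y$ and with $\Sigma_2^{2q+1}\Omega_2\Omega_1^\dagger\Sigma_1^{-2q}$ in place of $\Sigma_2\Omega_2\Omega_1^\dagger$ in each cluster. For a single block, bounds of this kind appear in Gu [9].

**3.4 Related work.** The structural bound for one sketch goes back to Boutsidis, Mahoney and Drineas [3]. The squared form used here is due to Halko, Martinsson and Tropp [10, Thm. 9.1], whose proof compares projectors in the semidefinite order. Tropp and Webber [14, Prop. 8.5] analyze the error through parallel sums.

Two other arguments are close to ours. Nakatsukasa [11, §§3.2–3.3] also starts from the annihilation of the sketch. He uses it to insert the oblique projector $I-\Omega\Omega_1^\dagger V_1^{\mathsf T}$, discards $R$, and estimates what remains. Diouane, Gürol, Scotto di Perrotolo and Vasseur [6, Thm. 3.4] split the residual into leading and trailing parts, as we do. They bound the leading part by a semidefinite comparison and the Sherman–Morrison formula. Equation (3.2) combines these two ideas and dispenses with both the oblique projector and the comparison.

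The test vector and the distance argument in Lemma 3.3 come from [12, 4], where they give tail bounds. Our addition is to take the $p$th moment directly, where the identity $\mathbb E\chi_{p+1}^{-p}=1/\mathbb E\chi_1^p$ leads to the constant of [10]. We have not seen this derivation elsewhere.

## 4 An example

Theorems 2.2 and 3.3 of [13] print the Frobenius factor as $1+k/(p+1)$. The result they quote, [10, Thm. 10.5], has $1+k/(p-1)$. We show that the printed version is false. The example uses a two-level spectrum, as do the lower bounds in [7].

Take $c=k=1$, fix $p\ge2$, and let $A=\operatorname{diag}(n,1,\dots,1)$ have order $n+1$, with $n>p$. Then $\|\Sigma_2\|_F^2=n$. Let $\omega^{\mathsf T}$ be the first row of a standard Gaussian $\Omega$, and let $G$ consist of the other $n$ rows. Almost surely $R=I-P_Y$ has trace $n-p$, and $Y^{\mathsf T}Y=n^2\omega\omega^{\mathsf T}+G^{\mathsf T}G$. The Sherman–Morrison formula gives

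$$
\|RA\|_F^2=\operatorname{tr}R+(n^2-1)\,e_1^{\mathsf T}Re_1
=n-p+\frac{n^2-1}{1+n^2\,\omega^{\mathsf T}(G^{\mathsf T}G)^{-1}\omega}.
$$

Let $n\to\infty$ by appending independent rows to $G$. Almost surely $G^{\mathsf T}G/n\to I$, so $\|RA\|_F^2/n\to1+\|\omega\|^{-2}$. By Fatou's lemma,

$$
\liminf_{n\to\infty}\frac{\mathbb E\|RA\|_F}{\|\Sigma_2\|_F}
\ge\mathbb E\big(1+\chi_{p+1}^{-2}\big)^{1/2}
>\Big(1+\frac1{p+1}\Big)^{1/2}.
$$

The last step is Jensen's inequality for the strictly convex function $t\mapsto(1+1/t)^{1/2}$, together with $\mathbb E\chi_{p+1}^2=p+1$. The printed bound therefore fails for all large $n$. The main theorem of [13] is unaffected.

## 5 Summary and future work

Under its original rank assumption, the clustered error bound follows from the relation $(I-P_Y)Y=0$ and two applications of one block inequality. For Gaussian test matrices with oversampling at least two, chi moments and Slepian's inequality give the expected error bounds, with the Frobenius constant corrected. It would be interesting to remove Slepian's inequality as well, without enlarging the constants.
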